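# Multi Time-scale Decoupled Greedy Learning: Tight Non-asymptotic Analysis over Markovian Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoupled greedy learning (DGL) trains the $L$ modules of a network simultaneously, each by stochastic gradient descent on its own local loss. Its existing convergence guarantee assumes that the input distribution of every module converges at a summable rate. We analyze DGL without this assumption, for smooth nonconvex losses and a Markovian sample path, and determine its worst-case sample complexity. If the modules share one stepsize schedule, the best schedule needs $\Theta(\epsilon^{-2^{L+1}})$ samples to make every local gradient smaller than $\epsilon$. If each module runs on its own time-scale, $\Theta(\epsilon^{-(L+3)})$ samples are needed, and no stochastic first-order algorithm does better. Under constant stepsizes, our error bound is tight for each individual choice of stepsizes. When the losses are bounded, a blockwise schedule restores the complexity $\mathcal O(\epsilon^{-4})$. The lower bounds for DGL rest on a ratchet that converts gradient noise into a steady drift of the representation.

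## 1 Introduction

Backpropagation makes every layer wait for a signal from the end of the network. Greedy layer-wise training [5] avoids that signal by giving each module a local loss, but it trains the modules one after another. Decoupled greedy learning (DGL) [3] and related local methods [14, 15] update all modules at once and pass no gradient between them. Fixed-horizon temporal difference learning [10] has the same structure when each horizon has its own parameters, and there the samples come from a Markov chain.

In all these methods, each module solves a problem that moves while the earlier modules learn. Belilovsky, Eickenberg and Oyallon [3] proved that DGL converges under an assumption on this movement. If $c_t$ denotes the $L^1$ distance between a module's input density at time $t$ and a limiting density, they require $\sum_t c_t<\infty$. The extended version [4] keeps this assumption. It is demanding, since the error of stochastic gradient descent (SGD) typically decays no faster than $t^{-1/2}$ even on a strongly convex loss.

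- *Does DGL converge when nothing is assumed about the trajectory of the earlier modules, and how does its rate depend on depth? The argument of [3] cannot be iterated, because its conclusion for one module (a small gradient) does not imply its hypothesis for the next.*

A moving target is also the main difficulty in two time-scale stochastic approximation. For off-policy TD learning, Xu, Zou and Liang [19] isolated the error caused by the drift of the target, bounded it recursively, and derived how the two stepsizes should be scaled. This suggests a second question.

- *How should the stepsizes of the modules be scaled relative to each other, and what is the best rate that any choice can achieve?*

We answer both questions with matching upper and lower bounds.

### 1.1 Our Contribution

We prove a finite-time bound for DGL under arbitrary non-increasing stepsizes below a fixed threshold. It needs regularity of the losses but no assumption on the iterates. With a shared schedule, the gradient norm of module $j$ can be made to decay as $T^{-1/2^{j+1}}$. With stepsizes proportional to $t^{-(L+2-j)/(L+3)}$, every module attains $T^{-1/(L+3)}$.

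We show that both rates are optimal. A single instance, with additive Gaussian noise and $\mathcal O(L+\log T)$ parameters, is hard for every shared schedule. Hence DGL with one time-scale does not retain the usual nonconvex rate, and its complexity is doubly exponential in depth. The second rate is optimal among all stochastic first-order algorithms.

For constant stepsizes, we determine the worst-case error of each module as a function of all the stepsizes. For bounded losses, we show that freezing the modules blockwise removes the depth from the exponent.

Our upper bound adapts the method of [19]. That work splits the error into transient, variance, bias and drift terms, bounds the drift by a square root of the error, and substitutes repeatedly. A nonconvex module has no unique target to track, so we charge the drift to its loss value, and we run the square-root recursion along the depth of the network. The main new tool is the construction showing that each of these square roots is attained.

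### 1.2 Related Work

**Local learning.** The closest results are [3, 4]. They measure the gradient under the limiting input distribution, and their rate is expressed through the unknown sequence $c_t$. We measure it at the current representation, since a limit need not exist. In place of their summability assumption, we require each loss to be smooth and Lipschitz in the earlier parameters. We know of no previous lower bound that quantifies the effect of depth on DGL.

**Coupled stochastic approximation.** Finite-time analyses of coupled iterations, including [8, 17, 18, 19], assume that the fast iterates contract toward unique fixed points. For nested compositions, the first rates deteriorated with the number of levels [20], and later algorithms removed this dependence from the exponent [2]. In our setting no level is contractive, and the dependence on depth is unavoidable.

**SGD on one loss.** For $L=1$, the complexity $\epsilon^{-4}$ is attained by SGD [12]. It is optimal for SGD [11] and for all algorithms [1]. We handle Markovian samples through the Poisson equation, as in [6, 13]. Noise-driven transport is classical in the physics of Brownian motors [16], and circulating motion of SGD is discussed in [9]. Our ratchet borrows this principle and works under an arbitrary stepsize schedule.

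## 2 Problem Formulation

### 2.1 Local Losses

Let $\theta=(\theta^{(1)},\dots,\theta^{(L)})$, where $\theta^{(j)}$ collects the parameters of module $j$ and of its local head. The population loss $f_j$ of module $j$ depends only on $\theta^{(1:j)}=(\theta^{(1)},\dots,\theta^{(j)})$. We write $\nabla_i$ for the gradient in $\theta^{(i)}$ and define
$$\Gamma(\theta)=\max_{j\le L}\|\nabla_jf_j(\theta)\|.$$
The *sample complexity* is the number of samples needed to output $\hat\theta$ with $\mathbb E\,\Gamma(\hat\theta)\le\epsilon$. The symbols $\mathcal O$ and $\Theta$ hide factors depending on $L$ and on the constants below, but not on the dimension.

### 2.2 Multi Time-Scale DGL

The samples $O_0,O_1,\dots$ form a Markov chain with kernel $P$, stationary law $\mu$ and arbitrary initial law. Module $j$ has a gradient estimator $g_j(\theta,o)$ that depends on $\theta$ only through $\theta^{(1:j)}$ and has $\mu$-mean $\nabla_jf_j(\theta)$. Usually $g_j$ is the gradient of a per-sample loss. From a fixed $\theta_0$, DGL performs
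$$\theta^{(j)}_{t+1}=\theta^{(j)}_t-\alpha_{j,t}\,g_j(\theta_t,O_{t+1}),\qquad j=1,\dots,L. \tag{1}$$
The schedule is *shared* if $\alpha_{j,t}$ does not depend on $j$. The following assumptions involve a constant $K\ge1$.

**Assumption 1 (Smooth losses).** For each $j$, the gradient $\nabla f_j$ is $K$-Lipschitz, $f_j(\theta_0)-\inf f_j\le K$, and $\|\nabla_if_j\|\le K$ for $i<j$.

**Assumption 2 (Bounded noise).** For all $j,\theta,o$,
$$\mathbb E\big[\|g_j(\theta,O_1)-\nabla_jf_j(\theta)\|^2\mid O_0=o\big]\le K^2,$$
and the bias $b_j(\theta,o)=\mathbb E[g_j(\theta,O_1)\mid O_0=o]-\nabla_jf_j(\theta)$ is $K$-Lipschitz in $\theta$.

**Assumption 3 (Uniform ergodicity).** $\tau:=1+\sum_{n\ge1}\sup_od_{TV}(P^n(o,\cdot),\mu)<\infty$.

For i.i.d. samples we have $b_j=0$ and $\tau=1$, so Assumption 2 is the usual variance bound. We call an instance *standard* if its samples are i.i.d., $\theta_0=0$, and the assumptions hold with $K=1$. All our lower bounds use standard instances. Throughout,
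$$\bar\alpha=\frac1{36K\tau L^2},\qquad C=36K^3\tau L^2,\qquad \mathcal E_j(T)=\frac1T\sum_{t<T}\mathbb E\|\nabla_jf_j(\theta_t)\|^2 .$$
An iterate $\hat\theta$ chosen uniformly from the first $T$ satisfies $\mathbb E\,\Gamma(\hat\theta)\le(\sum_j\mathcal E_j(T))^{1/2}$.

## 3 Main Theorems

### 3.1 Non-asymptotic Analysis under Diminishing Stepsize

For a horizon $T$, let $A_j=\sum_{t<T}\alpha_{j,t}$ and $Q_j=\sum_{t<T}\alpha_{j,t}^2$. Define recursively
$$U_j=\max\Big\{1,\ Q_j,\ \max_{i<j}\sqrt{A_iU_i}\Big\}. \tag{2}$$

**Theorem 1.** *Let Assumptions 1–3 hold, and let the stepsizes $\alpha_{j,t}\in(0,\bar\alpha]$ be deterministic and non-increasing in $t$. Then for all $j$ and $T\geq 1$,*
$$\sum_{t<T}\alpha_{j,t}\,\mathbb E\|\nabla_jf_j(\theta_t)\|^2\le C\,U_j. \tag{3}$$

*(a) For a shared schedule with $A_j=A\ge1$ and $Q_j=Q$,*
$$\frac1A\sum_{t<T}\alpha_{j,t}\,\mathbb E\|\nabla_jf_j(\theta_t)\|^2\le C\Big(\frac{\max\{1,Q\}}{A}\Big)^{2^{1-j}}.$$

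*(b) For $L\ge2$ and $\alpha_{j,t}=\bar\alpha(1+t)^{-\sigma_j}$ with $\sigma_j=\frac{L+2-j}{L+3}$,*
$$\mathcal E_j(T)\le\frac{(L+4)C}{\bar\alpha}\,T^{-2/(L+3)}.$$

The first entry of (2) comes from the initial loss, and the second from the variance and bias of the estimator. The third is the drift: the mean dynamics of module $i$ travel a distance of order at most $\sqrt{A_iU_i}$, and can raise $f_j$ by that much.

By part (a), DGL with a shared schedule converges whenever the stepsizes tend to zero and have infinite sum. Each additional module, however, halves the exponent. In part (b), deeper modules take larger steps, so each has time to absorb the drift of its predecessors. That schedule does not require knowledge of $T$.

### 3.2 Non-asymptotic Analysis under Constant Stepsize

For constant stepsizes $\alpha_{j,t}=\alpha_j\in(0,1]$, define $e_j>0$ by
$$e_j^2=\max\Big\{\frac1{\alpha_jT},\ \alpha_j,\ \max_{i<j}\frac{\alpha_i}{\alpha_j}e_i\Big\}. \tag{4}$$

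**Theorem 2.** *(a) Under Assumptions 1–3, if every $\alpha_j\le\bar\alpha$, then $\mathcal E_j(T)\le Ce_j^2$ for all $j$.*

*(b) There is an absolute constant $c>0$ with the following property. For any stepsizes, any $T\le\infty$ and any $j$ with $e_1,\dots,e_j\le1$, there is a standard instance on which, with probability at least $1/2$,*
$$\|\nabla_jf_j(\theta_t)\|\ge c\,e_j\qquad\text{for all }t\le T.$$

Thus $e_j$ is the worst-case error of module $j$, up to a factor polynomial in $K$, $\tau$ and $L$. The shared stepsize $\bar\alpha/\sqrt T$ gives $e_L=(\bar\alpha^2T)^{-1/2^{L+1}}$ once $T\ge\bar\alpha^{-2}$, and hence sample complexity $\mathcal O(\epsilon^{-2^{L+1}})$.

**One vs Multiple Time-scales:** Let $T=\infty$. A shared stepsize $\alpha$ gives $e_j=\alpha^{1/2^j}$, and by part (b) this error can persist forever. The choice $\alpha_j=\alpha^{(L+2-j)/2}$ has the same largest stepsize but gives $e_j\le\sqrt\alpha$ at every depth.

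### 3.3 Lower Bounds under Arbitrary Stepsize

Schedules used in practice include warm-up, restarts and sequential training. None of these improves the rates above.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following hold.*

*(a) For all $L,T\ge1$ there is a standard instance on which every deterministic shared schedule with values in $[0,1]$ satisfies, with probability at least $1/2$,*
$$\|\nabla_jf_j(\theta_t)\|\ge c\,T^{-1/2^{j+1}}\qquad\text{for all }j\le L\text{ and }t\le T.$$
*The losses $f_2,\dots,f_L$ can be chosen either convex or with $\sup f_j-\inf f_j\le1$.*

*(b) For all $L,T\ge1$ there is a standard instance on which every deterministic choice of $\alpha_{j,t}\in[0,1]$ satisfies $\min_{t\le T}\Gamma(\theta_t)\ge c\,T^{-1/(L+3)}$ with probability at least $1/2$.*

*(c) Let $L\ge2$ and $\epsilon\le c$. Consider a randomized algorithm that queries arbitrary points. At each query it receives all values $f_j(\theta)$ and unbiased estimates, of variance at most 1, of all full gradients $\nabla f_j(\theta)$. If it achieves $\mathbb E\,\Gamma(\hat\theta)\le\epsilon$ on every standard instance with $T$ queries, then $T\ge(c/\epsilon)^{L+3}$.*

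Together with Theorems 1 and 2, this establishes the complexities $\Theta(\epsilon^{-2^{L+1}})$ and $\Theta(\epsilon^{-(L+3)})$. Part (c) shows that multi time-scale DGL is optimal in $\epsilon$ even among algorithms that pass gradients between modules.

The instances in (a) and (b) do not depend on the schedule, so the bounds also cover random schedules that are independent of the data. Their mechanism is a parameter that has a small effect on its own module's loss and a unit effect on the next loss. To keep up with its input, such a parameter must move much farther than the input does. This amplification repeats at every depth.

### 3.4 DGL under Blockwise Diminishing Stepsize

Parts (b) and (c) of Theorem 3 use the fact that a loss can grow large while the earlier modules move. If the losses are bounded, a better exponent is available through progressive freezing, a device also used in FreezeOut [7]. We combine it with the random stopping of [12].

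> **Algorithm 1: Blockwise DGL**
>
> **Input:** $\theta_0$ and a block length $T_0$.
>
> 1. For each $j$, draw $s_j$ independently and uniformly from $\{(j-1)T_0,\dots,jT_0-1\}$.
> 2. Run (1) for $T=LT_0$ steps, with $\alpha_{j,t}=T_0^{-1/2}$ for $t<s_j$ and $\alpha_{j,t}=0$ afterwards.
>
> **Output:** $\theta_T$.

**Theorem 4.** *Let Assumptions 1–3 hold, let $\sup f_j-\inf f_j\le K$ for $j\ge2$, and let $T_0\ge(36K\tau)^2$. Then Algorithm 1 satisfies*
$$\mathbb E\|\nabla_jf_j(\theta_T)\|^2\le36K^3\tau\sqrt{L/T}\qquad\text{for all }j.$$

The sample complexity is therefore $\mathcal O(\epsilon^{-4})$, with a factor polynomial in $L$. By Theorem 3(a), shared schedules remain doubly exponential on this same class.

## 4 Conclusion

We determined the worst-case sample complexity of DGL without assuming that the representations converge. One time-scale costs $\epsilon^{-2^{L+1}}$ samples, whereas one time-scale per module costs the optimal $\epsilon^{-(L+3)}$. The hard instances are constructed, and their constants are not optimized. It remains to be understood which properties of practical networks prevent the amplification, and how data-dependent stepsizes such as Adam's compare with the two rates.

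---

# Supplementary Materials

## A Technical Proofs for DGL under Diminishing Stepsize

### A.1 Proof Sketch of Theorem 1

Step 1 splits the accumulated squared gradient of module $j$ into an initial term, a variance term, a bias term and a drift term. Step 2 bounds these through the accumulated gradients of modules $1,\dots,j$. Step 3 solves the resulting recursion over depth. Step 4 substitutes the two schedules.

### A.2 Proof of Theorem 1

Write $G_{i,t}=(\mathbb E\|\nabla_if_i(\theta_t)\|^2)^{1/2}$ and $S_i=\sum_{t<T}\alpha_{i,t}G_{i,t}^2$. These are finite by induction on $t$, because the gradients grow at most linearly and the noise has a bounded second moment. Fix $j$ and set
$$\delta_t=\|\theta_{t+1}^{(1:j)}-\theta_t^{(1:j)}\|,\qquad D_t^2=\sum_{i\le j}\alpha_{i,t}^2(K+G_{i,t})^2.$$
Assumption 2 gives $\mathbb E\delta_t^2\le D_t^2$.

**Step 1.** *Decompose the error.* By smoothness and conditioning on $O_0,\dots,O_t$,
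$$\mathbb Ef_j(\theta_{t+1})\le\mathbb Ef_j(\theta_t)-\sum_{i\le j}\alpha_{i,t}\,\mathbb E\big\langle\nabla_if_j(\theta_t),\nabla_if_i(\theta_t)+b_i(\theta_t,O_t)\big\rangle+\frac K2D_t^2 .$$
Summing over $t<T$ and using Assumption 1, we obtain
$$S_j\le K+\frac K2\sum_{t<T}D_t^2+|\beta_j|+K\sum_{i<j}\sum_{t<T}\alpha_{i,t}G_{i,t}, \tag{5}$$
where $\beta_j=\sum_{i\le j}\sum_{t<T}\alpha_{i,t}\mathbb E\langle\nabla_if_j(\theta_t),b_i(\theta_t,O_t)\rangle$.

**Step 2.** *Bound each term.* By Cauchy–Schwarz, $\sum_t\alpha_{i,t}G_{i,t}\le\sqrt{A_iS_i}$. Also,
$$\sum_{t<T}D_t^2\le2\sum_{i\le j}(K^2Q_i+\bar\alpha S_i).$$
We bound $|\beta_j|$ by Lemma 1 below, and use $4K\tau\sqrt{\bar\alpha S_j}\le S_j/4+16K^2\tau^2\bar\alpha$. The total coefficient of $\sum_tD_t^2$ is then at most $\frac92K\tau L$. Substituting the value of $\bar\alpha$ into (5) gives
$$S_j\le2K\tau+9K^3\tau L\sum_{i\le j}Q_i+\frac{S_j}4+\frac1{4L}\sum_{i\le j}S_i+K\sum_{i<j}\sqrt{A_iS_i}. \tag{6}$$

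**Step 3.** *Recurse over depth.* Since $Q_i\le A_i$ and $Q_i\le U_i$, we have $Q_i\le\sqrt{A_iU_i}$. Comparing the entries of (2) therefore shows that $Q_i\le U_i\le U_j$ for $i\le j$.

Assume that $S_i\le CU_i$ for all $i<j$, and suppose that $S_j>CU_j$. Then $S_i\le S_j$ for $i\le j$, so (6) yields
$$\frac{S_j}2\le\big(11K^3\tau L^2+KL\sqrt C\big)U_j\le17K^3\tau L^2\,U_j .$$
This contradicts $S_j>36K^3\tau L^2U_j$, and (3) follows by induction.

**Step 4.** *Substitute the stepsizes.* For (a), put $x=\max\{1,Q\}/A\le1$. Induction in (2) gives $U_j=Ax^{2^{1-j}}$.

For (b), put $r=1/(L+3)$. Since $1-\sigma_j=(j+1)r$, we have $A_j\le(L+4)T^{(j+1)r}$.

For $j\ge2$, the inequality $\sigma_j\ge2r$ gives $2\sigma_j\ge1-(j-1)r$, so $Q_j\le(L+4)T^{(j-1)r}$. For $j=1$ we have $2\sigma_1-1=(L-1)r>0$, so $Q_1\le1+\frac{L+3}{L-1}\le L+4$.

Induction in (2) now gives $U_j\le(L+4)T^{(j-1)r}$, because $\sqrt{A_iU_i}\le(L+4)T^{ir}$ for $i<j$. Finally,
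$$\mathcal E_j(T)\le\frac{S_j}{T\alpha_{j,T-1}}\le\frac{C(L+4)T^{(j-1)r}}{\bar\alpha T^{(j+1)r}},$$
which is the claim. ∎

### A.3 Technical Lemma for the Markovian Bias

**Lemma 1.** $\ |\beta_j|\le4K\tau\big(KL\bar\alpha+\sqrt{\bar\alpha S_j}+\sqrt L\sum_{t<T}D_t^2\big)$.

*Proof.* Fix $i\le j$. The function $b_i(\theta,\cdot)$ has $\mu$-mean zero and norm at most $K$. By Assumption 3, the series $\hat b=\sum_{n\ge0}P^nb_i$ satisfies $\|\hat b\|\le2K\tau$ and $b_i=\hat b-P\hat b$. The same estimate applied to $b_i(\theta,\cdot)-b_i(\theta',\cdot)$ shows that $\hat b$ is $2K\tau$-Lipschitz in $\theta^{(1:j)}$.

Put $p_t=\nabla_if_j(\theta_t)$ and $\hat b_t=\hat b(\theta_t,O_t)$. Let $\eta_t=\alpha_{i,t}$ for $t<T$, let $\eta_T=0$, and let $a_t=\eta_tp_t$. The Markov property and summation by parts give
$$\sum_{t<T}\mathbb E\langle a_t,b_i(\theta_t,O_t)\rangle=\mathbb E\langle a_0,\hat b_0\rangle+\sum_{t<T}\mathbb E\langle a_{t+1}-a_t,\hat b_{t+1}\rangle+\sum_{t<T}\mathbb E\langle a_t,\hat b_{t+1}-\hat b(\theta_t,O_{t+1})\rangle .$$
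Since $\|a_{t+1}-a_t\|\le(\eta_t-\eta_{t+1})\|p_t\|+K\eta_t\delta_t$, the absolute value of this expression is at most
$$2K\tau\Big[\eta_0\mathbb E\|p_0\|+\sum_{t<T}(\eta_t-\eta_{t+1})\mathbb E\|p_t\|+\sum_{t<T}\eta_t\,\mathbb E\big[(K+\|p_t\|)\delta_t\big]\Big].$$

If $i<j$, then $\|p_t\|\le K$, and the first two terms in the bracket sum to at most $2K\bar\alpha$. If $i=j$, each of them is at most $\sqrt{\bar\alpha S_j}$ by Cauchy–Schwarz.

In both cases, the summand of the last term is at most $2\alpha_{i,t}(K+G_{i,t})D_t$. Its sum over $i\le j$ is at most $2\sqrt LD_t^2$. Adding the bounds over $i$ proves the lemma. ∎

## B Technical Proofs for DGL under Constant Stepsize

### B.1 Construction of the Hard Instances

The samples are i.i.d. standard Gaussian scalars $\xi_1,\xi_2,\dots$, and all parameters start at zero. Define the ramp
$$h(s)=\begin{cases}0,&s\le-1,\\ (s+1)^2/2,&-1\le s\le0,\\ s+1/2,&s\ge0.\end{cases}$$
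It is convex, its derivative is 1-Lipschitz with values in $[0,1]$, and $h'(s)=1$ exactly when $s\ge0$. We use two kinds of module. Each reads a scalar input $\rho$, which is either the constant 1 or the parameter $z$ of an earlier module.

A **follower** with gain $\gamma\in(0,1]$ has one parameter $z$ and the noiseless loss $h(\rho-\gamma z)$.

A **driver** has a scale $\lambda\in(0,1]$ and gain $\gamma=c_*\lambda$, where $c_*\le1/10$ is the constant of Lemma 2 in Section B.3. Let $n$ be the least integer with $16^n\lambda^2>1$, and let $\lambda_k=2^k\lambda$ for $0\le k<n$. Then
$$\lambda_k\le1,\qquad\sum_k\lambda_k^2\le\tfrac43,\qquad n\le2^{n-1}\le\lambda^{-1/2}. \tag{7}$$
The driver has parameters $x,y\in\mathbb R^n$ and $z\in\mathbb R$. With $Y=\sum_ky_k$, its per-sample loss is
$$\sum_k\lambda_k^2\,V\Big(\frac{x_k}{\lambda_k},\frac{y_k}{\lambda_k}\Big)+\xi\sum_k2^{-k}x_k+h\big(\rho+\gamma(Y-z)\big), \tag{8}$$
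where
$$V(u,v)=4\cos(u/10)\cos v-\tfrac12\sin2v .$$
Each pair $(x_k,y_k)$ is a ratchet tuned to one range of stepsizes. Noise in $x_k$ pushes $y_k$ forward, and $z$ follows $Y$.

These instances are networks in the sense of [3]. Each module appends its bias $z$ to the representation, and its other parameters belong to its local head.

We now check the assumptions.

- The first sum in (8) is bounded by 6 in absolute value, and its Hessian is block diagonal with norm at most 7.
- The gradient noise has variance at most $4/3$.
- In either module, the argument of $h$ is affine, with a coefficient vector of squared norm at most 2 by (7). So this term has a 2-Lipschitz gradient. It is 1-Lipschitz in $\rho$, and its initial value is at most $3/2$.

Multiplying all losses by $\kappa=1/14$ therefore gives a standard instance. From now on we analyze the unscaled losses with the effective stepsizes $\kappa\alpha_{j,t}\le1/6$. This leaves the iterates unchanged and alters the gradients only by the factor $\kappa$.

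For a module with effective stepsizes $\eta_t$, write
$$H_t=\sum_{s<t}\eta_s,\qquad B_t=\sum_{s<t}\eta_s\mathbf 1\{\eta_s<\lambda^2\}.$$
Since $h'\le1$, a module of either kind with gain $\gamma$ satisfies $z_t\le\gamma H_t$. Lemma 2 shows that with probability at least $1/2$, a driver satisfies
$$\gamma(z_t-Y_t)\le0.6+0.02\,\lambda^2B_t\qquad\text{for all }t. \tag{9}$$
Suppose that (9) holds, $\rho\equiv1$ and $\lambda^2B_T\le1$. Then the argument of $h$ in (8) is positive up to time $T$, so the driver's population loss $f$ satisfies
$$\partial_zf(\theta_t)=-\gamma\quad\text{and}\quad z_t=\gamma H_t\qquad\text{for all }t\le T. \tag{10}$$

### B.2 Proof of Theorem 2

With constant stepsizes, (2) becomes $U_j=\alpha_jTe_j^2$. Hence (a) follows from (3).

For (b), start at $j$ and follow the maximizing entries of (4) backward. This produces indices $j_0<\dots<j_m=j$ with
$$e_{j_0}^2=\max\{1/(\alpha_{j_0}T),\alpha_{j_0}\},\qquad\alpha_{j_s}e_{j_s}^2=\alpha_{j_{s-1}}e_{j_{s-1}}\quad(1\le s\le m).$$
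Let $c_1=c_*\sqrt\kappa$ and $\gamma_s=c_1e_{j_s}$. Module $j_0$ is a driver with input 1 and scale $\lambda=\sqrt\kappa\,e_{j_0}$, so its gain is $\gamma_0$. For $s\ge1$, module $j_s$ is a follower with input $z^{(j_{s-1})}$ and gain $\gamma_s$. All other losses are zero.

If $e_{j_0}^2=\alpha_{j_0}$, the driver's effective stepsize equals $\lambda^2$, and $B_T=0$. Otherwise $\lambda^2B_T\le\kappa^2e_{j_0}^2\alpha_{j_0}T=\kappa^2$. So (10) holds with probability at least $1/2$.

On that event, we claim that $z_t^{(j_s)}=\gamma_s\kappa\alpha_{j_s}t$ for all $s$ and $t\le T$. The case $s=0$ is (10). If the claim holds for $s-1$, the argument of $h$ in module $j_s$ is at least
$$\kappa t\,\big(\gamma_{s-1}\alpha_{j_{s-1}}-\gamma_s^2\alpha_{j_s}\big)=\kappa t\,(c_1-c_1^2)\,\alpha_{j_{s-1}}e_{j_{s-1}}\ge0 .$$
Its gradient therefore equals $-\gamma_s$ up to time $T$, which proves the claim for $s$. In the scaled instance, the gradient of module $j$ has norm at least $\kappa c_1e_j$ for all $t\le T$. ∎

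### B.3 Technical Lemma for the Driver

**Lemma 2.** *There is an absolute constant $c_*\in(0,1/10]$ with the following property. Run SGD on (8) with deterministic stepsizes $\eta_t\in[0,1/6]$ of infinite sum. Let the input $\rho_t$ be measurable with respect to $\mathcal F_t=\sigma(\xi_1,\dots,\xi_t)$. Then (9) holds with probability at least $1/2$.*

For a finite horizon, the infinite sum is no restriction, since we may change the schedule after time $T$.

*Proof.* For ratchet $k$, put $u=x_k/\lambda_k$ and $v=y_k/\lambda_k$. The updates are
$$u_{t+1}=u_t-\eta_t\,\partial_uV(u_t,v_t)-\frac{\eta_t\xi_{t+1}}{4^k\lambda},\qquad v_{t+1}=v_t+\eta_t\big(\varphi(u_t,v_t)-\omega_t\big).$$
Here $|\partial_uV|\le0.4$, the load $\omega_t=\gamma h'(\cdot)/\lambda_k$ lies in $[0,0.1]$, and
$$\varphi(u,v)=4\cos(u/10)\sin v+\cos2v .$$

**Step 1.** *No ratchet slips back.* Since $|\partial_v\varphi|\le6$, the map $v\mapsto v+\eta_t\varphi(u,v)$ is non-decreasing. Moreover $\varphi(u,i\pi)=1$ for every $u$ and every integer $i$. Hence $v_t\ge i\pi$ implies $v_{t+1}\ge i\pi$. The counter $N_{k,t}=\lfloor v_t/\pi\rfloor$ thus starts at zero and never decreases, and
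$$Y_t\ge\pi\sum_k\lambda_kN_{k,t}. \tag{11}$$

**Step 2.** *Assign ratchets to time windows.* Let $t_0=0$, and let $t_{m+1}$ be the first time with $H_{t_{m+1}}-H_{t_m}\ge4$. The stepsizes in window $m$, namely $[t_m,t_{m+1})$, sum to between 4 and 5. Their squares sum to some $q_m\le1$.

If $q_m<\lambda^2$, call the window *cold* and set $k_m=-1$. Otherwise call it *hot* and define $k_m\in\{0,\dots,n-1\}$ by
$$16^{k_m}\lambda^2\le q_m<16^{k_m+1}\lambda^2 .$$
A hot window is *good* if $k_{m+1}\le k_m$. For a good window, let $W_m=\lambda_{k_m}$, and let $X_m$ indicate that the counter of ratchet $k_m$ increases between times $t_m$ and $t_{m+2}$. For other windows, let $W_m=X_m=0$.

**Step 3.** *A good window succeeds with constant probability.* Fix a good window $m$ and condition on $\mathcal F_{t_m}$. Let $k=k_m$ and $i=N_{k,t_m}$. Choose $a\in[-10\pi,10\pi]$ with $u_{t_m}+a\in10i\pi+20\pi\mathbb Z$, and put
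$$Z_t=-\sum_{t_m\le s<t}\frac{\eta_s\xi_{s+1}}{4^k\lambda}.$$
Consider the event
$$|Z_{t_{m+1}}-a|\le1\qquad\text{and}\qquad\max_{t_{m+1}\le t\le t_{m+2}}|Z_t-Z_{t_{m+1}}|\le5. \tag{12}$$
The variable $Z_{t_{m+1}}$ is a centered Gaussian with variance in $[1,16]$. The later increments are independent of it, and their total variance is at most 16 because the window is good. By Kolmogorov's inequality, (12) has probability at least
$$p:=\frac9{25}\min_{\sigma\in[1,4],\ |a|\le10\pi}\mathbb P(|\sigma\xi_1-a|\le1)>0 .$$

Over the two windows, the term $\partial_uV$ moves $u$ by at most 4. On (12), the variable $u_t$ therefore stays within 10 of $u_{t_m}+a$ throughout window $m+1$. Consequently $(-1)^i\cos(u_t/10)\ge\cos1>1/2$ there.

Suppose the counter still equals $i$ at time $t_{m+2}$. Then $(-1)^i\sin v_t\ge0$ throughout window $m+1$, so
$$\varphi(u_t,v_t)\ge2|\sin v_t|+1-2\sin^2v_t\ge1 .$$
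It follows that $v$ advances by at least $0.9\cdot4>\pi$, which is a contradiction. Hence $\mathbb P(X_m=1\mid\mathcal F_{t_m})\ge p$. We set $c_*=p/10$.

**Step 4.** *Accumulate the successes.* Since $W_m\le1$,
$$\mathbb E[e^{-W_mX_m}\mid\mathcal F_{t_m}]\le1-p(1-e^{-W_m})\le e^{-pW_m/2}.$$
The variable $X_m$ is $\mathcal F_{t_{m+2}}$-measurable. So the running products of $e^{pW_m/2-W_mX_m}$ over even $m$, and over odd $m$, are nonnegative supermartingales. By Ville's inequality, both stay below $e^2$ with probability at least $1-2e^{-2}>1/2$. On this event,
$$\sum_{m<M}W_mX_m\ge\frac p2\sum_{m<M}W_m-4\qquad\text{for all }M. \tag{13}$$

**Step 5.** *Count the good windows.* Charge each hot window to the first good window at or after it. The levels $k_m$ increase strictly along the way. Hence a good window of level $k$ receives at most $k+1\le2^k$ charges, and at most $n$ of the first $M$ windows are charged to a window of index $M$ or more. Since $n\lambda\le1$ by (7),
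$$\sum_{m<M}W_m\ge\lambda\cdot\#\{m<M:\ m\text{ is hot}\}-1. \tag{14}$$

Given $t$, let $M$ be the number of indices $m$ with $t_{m+2}\le t$. Then $M\ge H_t/5-2$. In a cold window, the stepsizes that are at least $\lambda^2$ sum to at most $q_m/\lambda^2<1$. Each of the first $M$ windows that is cold thus contributes at least 3 to $B_t$, so at most $B_t/3$ of them are cold.

Each increase of a counter is recorded by at most two of the $X_m$. So (11) gives $Y_t\ge\sum_{m<M}W_mX_m$. Combining this with (13) and (14),
$$Y_t\ge\frac p2\Big[\lambda\Big(\frac{H_t}5-2-\frac{B_t}3\Big)-1\Big]-4\ge\gamma(H_t-2B_t)-6 .$$
Finally, $z_t\le\gamma H_t$ gives $\gamma(z_t-Y_t)\le6\gamma+2\gamma^2B_t$. Since $\gamma\le\lambda/10$, this proves (9). ∎

## C Proof of Theorem 3

As in Section B.1, we work with the unscaled losses. The factor $\kappa$ affects only the constant $c$.

**Part (a).** Let module 1 be a driver with input 1 and scale $\lambda=T^{-1/4}$, so its gain is $\gamma_1=c_*T^{-1/4}$. For $j\ge2$, put $\gamma_j=\sqrt{\gamma_{j-1}}$ and
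$$f_j=\psi\big(z^{(j-1)}-\gamma_jz^{(j)}\big),$$
where $\psi=h$ for the convex version and $\psi=\sin$ for the bounded version. Both choices have $\psi'(0)=1$ and give a standard instance after scaling.

Every schedule has $B_T\le\lambda^2T$, so $\lambda^2B_T\le1$, and (10) holds with probability at least $1/2$. The schedule is shared, so all modules have the same $H_t$.

We show by induction on $t\le T$ that $z_t^{(j)}=\gamma_jH_t$ for all $j$. For $j=1$ this is (10). If the claim holds at time $t$, then for $j\ge2$ the argument of $\psi$ is $(\gamma_{j-1}-\gamma_j^2)H_t=0$. The gradient of module $j$ is thus $-\gamma_j$, which gives the claim at time $t+1$. We conclude that for all $t\le T$,
$$\|\nabla_jf_j(\theta_t)\|\ge\gamma_j=(c_*T^{-1/4})^{2^{1-j}}\ge c_*T^{-1/2^{j+1}}.$$

**Part (b).** Let $\lambda=T^{-1/(L+3)}$, $\gamma=c_*\lambda$ and $z^{(0)}\equiv1$. For $j<L$, module $j$ is a follower with input $z^{(j-1)}$ and gain $\gamma$. If its gradient is smaller than $\gamma$ in absolute value, the argument of $h$ is negative, so $z^{(j)}>z^{(j-1)}/\gamma$. Therefore
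$$\|\nabla_jf_j\|<\gamma\ \text{ for all }j<L\quad\Longrightarrow\quad z^{(L-1)}\ge\gamma^{1-L}. \tag{15}$$

Module $L$ is a driver with scale $\lambda$ and input $z^{(L-1)}$. On the event (9), for $t\le T$,
$$\gamma\big(z_t^{(L)}-Y_t\big)\le0.6+0.02\,\lambda^4T=0.6+0.02\,\lambda^{1-L}<\gamma^{1-L}.$$
Suppose $\Gamma(\theta_t)<\gamma$. By (15), the argument of $h$ in the driver is then positive. Its derivative in $z^{(L)}$ equals $-\gamma$, which is a contradiction. Hence $\Gamma(\theta_t)\ge c_*T^{-1/(L+3)}$ for all $t\le T$.

**Part (c).** We use the following case of [1, Theorem 3].

> There is an absolute constant $c_0>0$ such that the following holds for all $\Delta\ge1$ and $\delta\le c_0$. Suppose a randomized algorithm observes, at each query $w$, the value $F(w)$ and an unbiased estimate of $\nabla F(w)$ with variance at most 1. Suppose it outputs $\hat w$ with $\mathbb E\|\nabla F(\hat w)\|\le\delta$ in every dimension, for every such estimator, and for every $F$ with 1-Lipschitz gradient and $F(0)-\inf F\le\Delta$. Then it needs at least $c_0\Delta\delta^{-4}$ queries, counting the output as a query.

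*The instance.* Let $\gamma=C_0\epsilon$, where $C_0$ is an absolute constant fixed below, and let $\Delta=\gamma^{1-L}/3$. For small $\epsilon$ we have $\gamma\le1/3$ and $\Delta\ge1$. Given $F$ as above, spend one query to shift it so that $F(0)=\Delta$. Then $F\ge0$.

Take modules $1,\dots,L-1$ to be followers as in part (b), with this gain $\gamma$. Module $L$ has parameter $w$ and loss
$$f_L=\Delta\,h(\Psi/\Delta-3),\qquad\Psi=F(w)+h\big(z^{(L-1)}\big).$$
At the origin, $\Psi=\Delta+1/2\le2\Delta$, so $f_L=0=\inf f_L$. The derivative of $f_L$ in $z^{(L-1)}$ lies in $[0,1]$.

The function $\Psi$ is nonnegative and has a 1-Lipschitz gradient, so $\|\nabla\Psi\|^2\le2\Psi$. We have $\nabla f_L=h'(\Psi/\Delta-3)\nabla\Psi$, and the first factor is constant where $\Psi>3\Delta$. The Lipschitz constant of $\nabla f_L$ is therefore at most $1+6\Delta/\Delta=7$.

Replacing $\nabla F$ by its estimate in this formula gives an unbiased estimate of $\nabla f_L$ with variance at most 1. So the instance is standard after scaling, and each query to it costs one query to $F$.

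*The reduction.* Suppose an algorithm achieves $\mathbb E\,\Gamma(\hat\theta)\le\epsilon$ with $T$ queries. Let $\mathcal B$ be the observable event $\hat z^{(L-1)}<3\Delta$. By (15) and Markov's inequality, $\mathbb P(\mathcal B)\le\epsilon/\gamma=1/C_0$.

Outside $\mathcal B$ we have $\Psi\ge3\Delta$, so $\nabla_Lf_L(\hat\theta)=\nabla F(\hat w)$. In this case we output $\hat w$.

On $\mathcal B$, we run SGD on $F$ from the origin with fresh samples. It takes $T'=\lfloor c_0\Delta(2\epsilon)^{-4}/2\rfloor$ steps of size $\sqrt{\Delta/T'}$, which is at most 1 for small $\epsilon$, and outputs a uniformly chosen iterate. The usual descent bound [12] gives $\mathbb E\|\nabla F\|^2\le3\sqrt{\Delta/T'}$. This implies $\mathbb E\|\nabla F\|\le C_0\epsilon$ with $C_0=2\sqrt3\,(4/c_0)^{1/4}$.

The combined output has expected gradient norm at most $\epsilon+C_0\epsilon/C_0=2\epsilon$. The cited theorem gives $T+T'+2\ge c_0\Delta(2\epsilon)^{-4}$. Hence, for a small enough absolute constant $c$,
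$$T\ge\frac{c_0(C_0\epsilon)^{1-L}}{96\,\epsilon^4}-2\ge(c/\epsilon)^{L+3}.\qquad∎$$

## D Proof of Theorem 4

Fix $j$. Condition on $s_1,\dots,s_{j-1}$ and on the samples up to time $(j-1)T_0$. By that time the earlier modules are frozen at their final values, and module $j$ has not yet been affected by $s_j$.

Consider the run in which module $j$ continues for all $T_0$ steps of block $j$. This is a one-module instance of (1) that satisfies Assumptions 1–3. Its initial gap is at most $K$, by Assumption 1 when $j=1$ and by boundedness when $j\ge2$. Its stepsize satisfies $T_0^{-1/2}\le1/(36K\tau)$. Theorem 2(a) with $L=1$ bounds its average expected squared gradient by $36K^3\tau/\sqrt{T_0}$.

The time $s_j$ is independent of this run, so $\theta_T^{(j)}$ is a uniformly chosen iterate of it. Removing the conditioning and substituting $T_0=T/L$ proves the theorem. ∎
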